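\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\DR}{\textup{D-Regret}}

\title{A Short Proof of the Dynamic Regret Bound for Non-stationary\\
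Reinforcement Learning under General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm SW-OPEA of Feng et al.\ (2023) learns in non-stationary MDPs with a general class of value functions, and its dynamic regret is controlled by the dynamic Bellman Eluder dimension. We give a short proof of this guarantee, with explicit constants, whose only outside ingredient is Hoeffding's lemma. The proof treats drift as a bias in the regression targets. A single one-sided inequality then shows that the confidence set is both valid and accurate, and no comparison between trajectory distributions is needed. We obtain the published bound whenever the number of episodes $k$ is at least the window length $w$. For $k<w$ we obtain it with $w$ replaced by $k$, and a two-state example shows that the statement is false without a correction in this range. The same proof covers bandit feedback. It also allows a smaller confidence radius, which improves the dependence on the drift rate $L$ from $L^{1/4}$ to $L^{1/3}$.
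\end{abstract}

\section{Introduction}
In episodic reinforcement learning (RL), an agent learns to act in an unknown Markov decision process (MDP) by playing it repeatedly. When rewards and transitions change between episodes, old observations become misleading. The natural measure of performance is then the \emph{dynamic regret}, which compares the agent in each episode with the best policy for that episode.

Early guarantees for this problem relied on tabular or linear structure. \citet{Feng23} reached general function classes with SW-OPEA, a sliding-window version of the GOLF algorithm of \citet{Jin21}. Their proof adds three devices to the stationary analysis: an auxiliary MDP, a distribution shift lemma for squared errors, and intermediate Bellman backups that mix the reward of one episode with the transitions of another. In all it uses seven lemmas and Freedman's inequality. We ask:
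\begin{center}
\textit{Can the dynamic regret of SW-OPEA be bounded directly, without any of these devices?}
\end{center}

There are three things to handle. (a) The samples in a window come from different MDPs. (b) A policy is chosen from a confidence set for the previous MDP but is played in the current one. (c) Small errors on past samples must be converted into small errors on new ones. Our contributions are the following.

\smallskip
\noindent{\bf Analysis:} For (a), we expand the squared loss once, around the Bellman backup of the current episode. Noise and drift appear only in the cross term, and the quadratic term absorbs both. For (b), we stay on the trajectory actually played and change the Bellman operator pointwise. These two choices remove all three devices. For (c), we use a greedy form of the usual eluder count. Section~\ref{sec:proof} contains the entire proof.

\smallskip
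\noindent{\bf Theory:} We prove Theorem~5.2 of \citet{Feng23} for the same algorithm, under the same assumptions, and with the same dependence on every parameter. The one exception is the initial period $k<w$, where the printed bound is false (Proposition~\ref{prop:example}) and we prove a corrected one. Their theorem for bandit feedback follows by changing one estimate.

\smallskip
\noindent{\bf Algorithm:} The proof needs the confidence radius to cover only the \emph{squared} drift. With such a radius the rate $L^{1/4}$ becomes $L^{1/3}$ (Corollary~\ref{cor:rates}). Improving this rate was left open by \citet{Feng23}.

\subsection{Related Work}
\noindent{\bf Non-stationary MDPs:} Dynamic regret has been studied for tabular MDPs \citep{Cheung20,Mao21} and for linear MDPs \citep{Touati20,Zhou22}. The reduction of \citet{Wei21} attains a cube-root dependence on the variation in both settings without knowing the variation. The closest work to ours is \citet{Feng23}, to whom the algorithm, the complexity measure and the theorem are due. We also keep their idea of shifting the optimal values by one episode. Their journal article \citep{Feng24} adds a second, bonus-based algorithm. Our theorem numbers and comparisons refer to the arXiv version of \citet{Feng23}.

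\smallskip
\noindent{\bf Static problems with general function approximation:} The plan of combining optimism, least squares and an eluder count comes from \citet{Russo14} and \citet{Jin21}. Our Step~I is a version of Lemma~3 of \citet{Russo14} with biased targets, and Step~II reproves the count in their Proposition~8. Greedy assignment to bins is a known way to organize such counts; see \citet{Dann21} and \citet[Appendix~J]{Pedramfar26}. The telescoping identity in Step~III is the policy loss decomposition of \citet{Jiang17}. We prove what we use from each.

\smallskip
\noindent{\bf Misspecification and non-stationary bandits:} Absorbing a bias into a squared error is standard in the study of misspecified models \citep{Foster20}. \citet{JinLiuYu21} enlarge a GOLF-type radius by the squared misspecification, and \citet{Hu26} treat drift as misspecification to obtain cube-root rates for linear bandits. Our observation is that this viewpoint, together with the pointwise change of operator, suffices to analyze SW-OPEA itself.

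\section{Preliminaries}
\subsection{Non-stationary MDPs}
There are $K$ episodes of length $H$, with state space $\Sc$, action space $\Ac$ and a fixed initial state $x_1$. Episode $k$ has rewards $r_h^k:\Sc\times\Ac\to[0,1]$ and transition kernels $P_h^k$, where $P_H^k$ leads to a dummy state. They are fixed before the episode starts and may depend on earlier trajectories. The agent plays a policy $\pi^k$ and visits the pairs $z_h^k=(x_h^k,a_h^k)$, with $x_{h+1}^k\sim P_h^k(\cdot\mid z_h^k)$. Except in Section~\ref{sec:bandit}, it also observes the functions $r_h^k$.

Let $J_k(\pi)$ be the expected total reward of $\pi$ in episode $k$, and let $J_k^*=\max_\pi J_k(\pi)$. Then
\[
\DR(k)=\sum_{t=1}^k\bigl(J_t^*-J_t(\pi^t)\bigr).
\]
For two kernels, write $\|P-P'\|_1=\sup_z\|P(\cdot\mid z)-P'(\cdot\mid z)\|_1$, which is at most $2$. With $r^0=r^1$ and $P^0=P^1$, the total variations are
\[
\Delta_R(k)=\sum_{t=1}^k\sum_{h=1}^H\|r_h^t-r_h^{t-1}\|_\infty,
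\qquad
\Delta_P(k)=\sum_{t=1}^k\sum_{h=1}^H\|P_h^t-P_h^{t-1}\|_1 .
\]

\subsection{Function Approximation}
The agent has finite classes $\Fc=\Fc_1\times\dots\times\Fc_H$ and $\Gc=\Gc_1\times\dots\times\Gc_H$, where $\Fc_h\subseteq\Gc_h$ consist of functions $\Sc\times\Ac\to[0,H-h+1]$. Set $\Fc_{H+1}=\{0\}$. For $f\in\Fc_{h+1}$, define
\[
V_f(x)=\max_a f(x,a),\qquad \Tc_h^kf=r_h^k+P_h^kV_f ,
\]
where $PV(z)$ is the mean of $V$ under $P(\cdot\mid z)$. The optimal action-value functions of episode $k$ satisfy $Q_h^{*,k}=\Tc_h^kQ_{h+1}^{*,k}$. Since $|V_f-H/2|\le H/2$ and $P-P'$ annihilates constants,
\begin{equation}\label{eq:holder}
\|(P-P')V_f\|_\infty\le \tfrac H2\|P-P'\|_1 .
\end{equation}

\begin{assumption}[Realizability]\label{as:real}
$Q^{*,k}\in\Fc$ for every $k$.
\end{assumption}
\begin{assumption}[Generalized completeness]\label{as:comp}
$\Tc_h^kf\in\Gc_h$ for every $k$, $h$ and $f\in\Fc_{h+1}$.
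\end{assumption}
If $|\Gc|=1$, the only candidate is optimal in every episode and the regret is zero. We therefore assume $|\Gc|\ge2$.

\section{Dynamic Eluder Dimension}
The theorem of \citet{Feng23} uses their dimension with respect to point masses, so we state the definition for points.

\begin{definition}[Dynamic Bellman Eluder dimension]
Let $\Phi_h=\{f_h-\Tc_h^kf_{h+1}:f\in\Fc,\ k\in[K]\}$. A sequence $z_1,\dots,z_m$ in $\Sc\times\Ac$ is \emph{$\epsilon$-independent} for $\Phi_h$ if for each $i$ some $\phi\in\Phi_h$ satisfies
\[
\sum_{j<i}\phi(z_j)^2\le\epsilon^2\qquad\text{and}\qquad|\phi(z_i)|>\epsilon .
\]
The dimension $\dim_{\mathrm{DBE}}(\Fc,\epsilon_0)$ is the greatest length of such a sequence, over all $h\in[H]$ and all $\epsilon\ge\epsilon_0$.
\end{definition}
For an integer window length $w\ge1$, put $d=\max\{1,\dim_{\mathrm{DBE}}(\Fc,1/\sqrt w)\}$. The convention $d\ge1$ is implicit in \citet{Feng23} and is necessary; see Appendix~\ref{app:example}.

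\section{Algorithm}
Let $W_k=\{t:\max(1,k-w)\le t\le k\}$ be the window after episode $k$. For $g\in\Gc_h$ and $f\in\Fc_{h+1}$, the loss on this window is
\begin{equation}\label{eq:loss}
\Lc_h^k(g,f)=\sum_{t\in W_k}\bigl(g(z_h^t)-r_h^k(z_h^t)-V_f(x_{h+1}^t)\bigr)^2 .
\end{equation}
SW-OPEA keeps the candidates whose loss is within a radius $\rho_h^k$ of the minimum, and follows the most optimistic one.

\begin{algorithm}[ht]
\caption{SW-OPEA \citep{Feng23}, with radii $\rho_h^k$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\Bc^0=\Fc$.
\FOR{$k=1,\dots,K$}
\STATE Let $f^k$ maximize $\max_af_1(x_1,a)$ over $f\in\Bc^{k-1}$ (over $\Fc$ if $\Bc^{k-1}$ is empty).
\STATE Play the policy $\pi^k$ that is greedy for $f^k$.
\STATE Set $\Bc^k=\{f\in\Fc:\Lc_h^k(f_h,f_{h+1})\le\min_{g\in\Gc_h}\Lc_h^k(g,f_{h+1})+\rho_h^k\text{ for all }h\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $\delta\in(0,1]$ and write $\iota=\log(KH|\Gc|/\delta)\ge\log2$. The radius chosen by \citet{Feng23} is
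\begin{equation}\label{eq:original}
\rho_h^k=\beta+2H^2\Delta_P^w(k,h),\qquad
\beta=cH^2\iota,\qquad
\Delta_P^w(k,h)=\sum_{t\in W_k}\|P_h^k-P_h^t\|_1 ,
\end{equation}
where $c$ is an absolute constant.

\section{Theoretical Guarantees}
We state the regret bound, compare it with the published one, and then prove it in full.

\subsection{Main Results}
\begin{theorem}[Dynamic regret of SW-OPEA]\label{thm:main}
Let Assumptions~\ref{as:real} and~\ref{as:comp} hold, and suppose that for all $k$ and $h$,
\begin{equation}\label{eq:radius}
\rho_h^k\ge6H^2\iota+\frac{H^2}{2}\sum_{t\in W_k}\|P_h^k-P_h^t\|_1^2 .
\end{equation}
Then with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all $k\in[K]$,
\begin{equation}\label{eq:main}
\DR(k)\le\Delta_R(k)+H\Delta_P(k)+14\,k\sqrt{\frac{d}{k\wedge w}}\;\sum_{h=1}^H\sqrt{\max_{t\le k}\rho_h^t}\,,
\end{equation}
where $k\wedge w=\min(k,w)$.
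\end{theorem}

Because $\|P-P'\|_1\le2$, the original radius \eqref{eq:original} satisfies \eqref{eq:radius} for any fixed $c\ge6$. Substituting it gives
\begin{equation}\label{eq:published}
\DR(k)\le\Delta_R(k)+H\Delta_P(k)+\Oc\biggl(\frac{H^2k}{\sqrt{k\wedge w}}\sqrt{d\iota}
+\frac{H^2k}{\sqrt{k\wedge w}}\sqrt{d\max_{t\le k,\,h}\Delta_P^w(t,h)}\biggr).
\end{equation}
Theorem~5.2 of \citet{Feng23} asserts \eqref{eq:published} for $k\ge\min\{w+1,d\}$, with $w$ in place of $k\wedge w$ and an extra term $\Oc(\sqrt w)$. (The index $h$ is free in their display, and we read it as a maximum.) For all $k\ge w$ we therefore recover their bound, without the extra term. This includes every tuned bound in their paper, since those take $k=K\ge w$.

For $k<w$ the printed statement fails, because its proof counts $k/w$ windows where $\lceil k/w\rceil$ are needed.

\begin{proposition}\label{prop:example}
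For each integer $m\ge2$, let $k=m^4$ and $w=K=m^6$. There is an instance satisfying both assumptions, with
\[
H=|\Gc|=2,\quad d=1,\quad\Delta_R(k)=0,\quad\Delta_P(k)\le2,\quad\max_{t\le k,\,h}\Delta_P^w(t,h)\le k,
\]
on which SW-OPEA with radius \eqref{eq:original} and any $\beta\ge0$ always has $\DR(k)\ge k/4$.
\end{proposition}
With $\delta=1/2$, the printed bound on these instances is $\Oc(m^3)=\Oc(k^{3/4})$. Appendix~\ref{app:example} gives the construction.

Choosing the window yields the following rates, derived in Appendix~\ref{app:rates}.

\begin{corollary}\label{cor:rates}
Let both assumptions hold, and suppose $\|P_h^k-P_h^{k-1}\|_1\le L$ for all $k,h$, with $L\in(0,2]$ known. With probability at least $1-\delta$,
\[
\DR(K)\le\Delta_R(K)+H\Delta_P(K)+\Oc\Bigl(H^2\sqrt{dK\iota}+H^2K\sqrt d\,(L\iota)^{\alpha}\Bigr),
\]
where
\begin{enumerate}
\item[(i)] $\alpha=1/4$ for $w=K\wedge\lceil(\iota/L)^{1/2}\rceil$ and the radius \eqref{eq:original} with $c=6$;
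\item[(ii)] $\alpha=1/3$ for $w=K\wedge\lceil(\iota/L^2)^{1/3}\rceil$ and the radius $\rho_h^k=6H^2\iota+\frac12H^2L^2w^3$.
\end{enumerate}
\end{corollary}
The smallest admissible $L$ is the average variation budget of \citet{Feng23}, and (i) is the rate in their Corollary~5.3. Part (ii) improves the exponent and does not require knowledge of the local budgets $\Delta_P^w(k,h)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Hoeffding's lemma \citep{Hoeffding63} states that $\Eb e^{s(Y-\Eb Y)}\le e^{s^2C^2/8}$ for all real $s$ if $Y$ lies in an interval of length $C$. Let $(Y_t)$ be a finite sequence of such variables, adapted to a filtration $(\Hc_t)$. Put $\xi_t=Y_t-\Eb[Y_t\mid\Hc_{t-1}]$, and let $u_t$ be bounded and $\Hc_{t-1}$-measurable. Applying the lemma conditionally with $s=u_t/C^2$ shows that $\exp\bigl(C^{-2}\sum_t(u_t\xi_t-u_t^2/8)\bigr)$ has mean at most one. By Markov's inequality,
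\begin{equation}\label{eq:hoeffding}
\sum_tu_t\xi_t\le\frac18\sum_tu_t^2+3C^2\iota
\end{equation}
except with probability $e^{-3\iota}\le\delta/(KH|\Gc|^3)$. We use \eqref{eq:hoeffding} at most $KH|\Gc|^2$ times in Step~I and $K$ times in Step~III. As $|\Gc|\ge2$, all these instances hold together with probability at least $1-\delta$, and we work on that event.

\medskip
\noindent{\bf Step I: One inequality for the confidence set.}
We show that for all $k$, $h$, $g\in\Gc_h$ and $f\in\Fc_{h+1}$,
\begin{equation}\label{eq:key}
\Lc_h^k(g,f)-\Lc_h^k(\Tc_h^kf,f)\ \ge\ \frac14\sum_{t\in W_k}(g-\Tc_h^kf)(z_h^t)^2-\rho_h^k .
\end{equation}
For each $k,h,f$ and each pair $g,g'\in\Gc_h$, apply \eqref{eq:hoeffding} over $t\in W_k$ with
\[
Y_t=V_f(x_{h+1}^t),\qquad u_t=(g-g')(z_h^t),\qquad C=H,
\]
where $\Hc_{t-1}$ is the history up to the choice of $z_h^t$, including $r^t$ and $P^t$. The result holds for all $g'$ at once. By Assumption~\ref{as:comp} we may therefore take $g'=\Tc_h^kf$, even though this function can depend on the data.

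The regression target in \eqref{eq:loss} is this backup plus noise plus a bias:
\[
r_h^k(z_h^t)+Y_t=(\Tc_h^kf)(z_h^t)+\xi_t+b_t,\qquad b_t=(P_h^t-P_h^k)V_f(z_h^t).
\]
Expand the squares, and use \eqref{eq:hoeffding} and $2u_tb_t\le\frac12u_t^2+2b_t^2$. The left side of \eqref{eq:key} becomes
\begin{equation}\label{eq:expand}
\sum_{t\in W_k}\bigl(u_t^2-2u_t\xi_t-2u_tb_t\bigr)\ \ge\ \frac14\sum_{t\in W_k}u_t^2-\Bigl(6H^2\iota+2\sum_{t\in W_k}b_t^2\Bigr).
\end{equation}
By \eqref{eq:holder} and \eqref{eq:radius}, the last bracket is at most $\rho_h^k$. This proves \eqref{eq:key}.

Both properties of the confidence set follow. First take $f=Q_{h+1}^{*,k}$, so that $\Tc_h^kf=Q_h^{*,k}$. By \eqref{eq:key}, no $g$ improves on the loss of $Q_h^{*,k}$ by more than $\rho_h^k$. Hence $Q^{*,k}\in\Bc^k$, and in particular $f^{k+1}\in\Bc^k$. Next take $(g,f)=(f_h^{k+1},f_{h+1}^{k+1})$. The left side of \eqref{eq:key} is then at most $\rho_h^k$, because $\Tc_h^kf\in\Gc_h$. Hence
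\begin{equation}\label{eq:fit}
\sum_{t\in W_k}(f_h^{k+1}-\Tc_h^kf_{h+1}^{k+1})(z_h^t)^2\le8\rho_h^k .
\end{equation}

\medskip
\noindent{\bf Step II: From past samples to the next one.}
Fix $k$ and $h$, and put
\[
n=k\wedge w,\qquad\bar\rho_h=\max_{t\le k}\rho_h^t,\qquad B=8\bar\rho_h\ge H^2,\qquad
\phi_h^t=f_h^t-\Tc_h^{t-1}f_{h+1}^t\in\Phi_h .
\]
Let $N(\epsilon)$ be the number of $t\le k$ with $|\phi_h^t(z_h^t)|>\epsilon$. It is zero for $\epsilon\ge H$.

Suppose $1/\sqrt w\le\epsilon<H$. Cut $[k]$ into $\lceil k/n\rceil$ intervals of length at most $n$, and give each interval $\lceil B/\epsilon^2\rceil$ empty bins. Go through the episodes counted by $N(\epsilon)$ in order, and put each $t$ into the bin $S$ of its interval for which $\sum_{s\in S}\phi_h^t(z_h^s)^2$ is least. Earlier episodes of the interval lie in $W_{t-1}$, so by \eqref{eq:fit} these sums total at most $B$. The least of them is thus at most $\epsilon^2$. It follows that the points $z_h^s$ of each bin form an $\epsilon$-independent sequence, and no bin receives more than $d$ episodes. Therefore
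\[
N(\epsilon)\le\Bigl\lceil\frac kn\Bigr\rceil\Bigl\lceil\frac B{\epsilon^2}\Bigr\rceil d\le\frac{k\theta^2}{\epsilon^2},
\qquad\text{where }\theta=2\sqrt{dB/n}\ge1/\sqrt w .
\]
Using this bound for $\epsilon\ge\theta$ and $N(\epsilon)\le k$ otherwise, we get
\begin{equation}\label{eq:sum}
\sum_{t=1}^k|\phi_h^t(z_h^t)|=\int_0^\infty N(\epsilon)\,\mathrm d\epsilon\le2k\theta\le12\,k\sqrt{d\bar\rho_h/n}.
\end{equation}

\medskip
\noindent{\bf Step III: Regret along the played trajectory.}
Let $v_t=\max_af_1^t(x_1,a)$. Since $Q^{*,t}\in\Bc^t$, we have $J_t^*\le v_{t+1}$ for $t<k$. Also $J_k^*\le H$ and $v_1\ge0$, so
\[
\DR(k)\le H+\sum_{t=1}^k\bigl(v_t-J_t(\pi^t)\bigr).
\]
Define $X_t=\sum_{h=1}^H(f_h^t-\Tc_h^tf_{h+1}^t)(z_h^t)\in[-H^2,H^2]$. Let $\Eb_t$ condition on everything determined before episode $t$ is played, including $r^t$, $P^t$ and $f^t$. As $\pi^t$ is greedy for $f^t$,
\[
\Eb_t\bigl[(\Tc_h^tf_{h+1}^t)(z_h^t)\bigr]=\Eb_t\bigl[r_h^t(z_h^t)+f_{h+1}^t(z_{h+1}^t)\bigr],
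\]
where the last term is zero for $h=H$. The sum over $h$ telescopes to $\Eb_tX_t=v_t-J_t(\pi^t)$. Applying \eqref{eq:hoeffding} with $Y_t=-X_t$, $C=2H^2$ and $u_t=4H^2\sqrt{6\iota/k}$ gives
\[
\sum_{t=1}^k\Eb_tX_t\le\sum_{t=1}^kX_t+H^2\sqrt{6k\iota}.
\]
By \eqref{eq:holder}, replacing $\Tc_h^t$ with $\Tc_h^{t-1}$ changes the $h$-th term of $X_t$ by at most $\|r_h^t-r_h^{t-1}\|_\infty+\frac H2\|P_h^t-P_h^{t-1}\|_1$, and turns it into $\phi_h^t(z_h^t)$. Consequently
\[
\DR(k)\le\Delta_R(k)+H\Delta_P(k)+H+H^2\sqrt{6k\iota}+\sum_{h=1}^H\sum_{t=1}^k|\phi_h^t(z_h^t)| .
\]
Put $M=k\sqrt{d/n}\sum_h\sqrt{\bar\rho_h}$. The double sum is at most $12M$ by \eqref{eq:sum}, and $H\le H^2\sqrt{6k\iota}\le M$ by \eqref{eq:radius}. This proves \eqref{eq:main}.\qed

\medskip
\noindent{\bf Comparison with the original proof:} Inequality \eqref{eq:key} replaces both concentration lemmas of \citet{Feng23} (Lemmas~C.2 and~C.3), their variance estimates, and all three uses of the distribution shift lemma (Lemma~5.4). Step~III takes expectations only in the MDP being played, so the auxiliary MDP (Lemma~C.1) has no counterpart. Step~II does the work of their Lemmas~5.5 and~C.6.

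\subsection{Bandit Feedback}\label{sec:bandit}
Suppose now that the agent sees only a reward $R_h^t\in[0,1]$ with conditional mean $r_h^t(z_h^t)$. Deterministic rewards are a special case. Following \citet{Feng23}, replace $r_h^k(z_h^t)$ by $R_h^t$ in \eqref{eq:loss}, and use
\begin{equation}\label{eq:bandit}
\rho_h^k=cH^2\iota+2H^2\Delta_P^w(k,h)+2H\Delta_R^w(k,h),\qquad
\Delta_R^w(k,h)=\sum_{t\in W_k}\|r_h^k-r_h^t\|_\infty .
\end{equation}

\begin{theorem}\label{thm:bandit}
Let Assumptions~\ref{as:real} and~\ref{as:comp} hold, and let $c\ge6$. With probability at least $1-\delta$, this algorithm satisfies \eqref{eq:main} for all $k\in[K]$, with the radii \eqref{eq:bandit}.
\end{theorem}
\begin{proof}
In Step~I take $Y_t=R_h^t+V_f(x_{h+1}^t)\in[0,H]$. This is the new regression target, and it equals $(\Tc_h^kf)(z_h^t)+\xi_t+b_t$ with $b_t=(\Tc_h^tf-\Tc_h^kf)(z_h^t)$. Since $|b_t|\le H$, inequality \eqref{eq:holder} gives
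\[
2b_t^2\le2H|b_t|\le2H\|r_h^k-r_h^t\|_\infty+H^2\|P_h^k-P_h^t\|_1 .
\]
The last bracket in \eqref{eq:expand} is again at most $\rho_h^k$, and the rest of the proof is unchanged.
\end{proof}
Substituting \eqref{eq:bandit} adds the term $\Oc\bigl(H^{3/2}k\sqrt{d\max_{t\le k,h}\Delta_R^w(t,h)/(k\wedge w)}\bigr)$ to \eqref{eq:published}. This is Theorem~5.6 of \citet{Feng23}, with the same correction for $k<w$.

\section{Conclusion and Future Work}
Non-stationarity enters the analysis of SW-OPEA in two places: as a bias in the regression targets, and as a one-episode lag in the Bellman operator. Both can be bounded pointwise. The resulting proof covers the two feedback models and shows that the radius need only pay for squared drift. The window and the radius still use prior knowledge of the drift. It would be interesting to remove this requirement, for instance by combining \eqref{eq:key} with the reduction of \citet{Wei21}.

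\appendix
\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
Take $H=2$, $\Sc=\Ac=\{0,1\}$ and $x_1=0$. In every episode the rewards are $r_1(x,a)=(1-a)/2$ and $r_2=0$. The first transition drifts slowly:
\[
P_1^t(1\mid x,a)=\min(t/k,1).
\]
Let $g(x,a)=a$, $\Fc_1=\Gc_1=\{r_1,g\}$ and $\Fc_2=\Gc_2=\{0\}$. Then $Q^{*,t}=(r_1,0)$, $\Tc_1^t0=r_1$ and $\Tc_2^t0=0$, so both assumptions hold.

The only nonzero Bellman residual is $\phi=g-r_1$. An $\epsilon$-independent sequence of length two would need both $|\phi(z_1)|>\epsilon$ and $|\phi(z_1)|\le\epsilon$, so $d=1$. Also $\Delta_R(k)=0$ and $\Delta_P(k)=2(k-1)/k$. For $t\le k$ we have $W_t=[t]$, $\Delta_P^w(t,2)=0$, and
\[
\Delta_P^w(t,1)=\sum_{s=1}^t\frac{2(t-s)}k=\frac{t(t-1)}k\le k .
\]

Since $|\phi|\le1$, the loss $\Lc_1^t(g,0)$ is at most $t$. The radius \eqref{eq:original} satisfies $\rho_1^t\ge8t(t-1)/k$, which is at least $t$ once $t\ge k/8+1$. Thus $(g,0)\in\Bc^t$ whenever $k/8+1\le t\le k-1$. This candidate promises value $1$, while the other promises $1/2$. Episode $t+1$ therefore starts with action $1$ and incurs regret $1/2$. As $k\ge16$, there are at least $k/2$ such $t$, and $\DR(k)\ge k/4$.\qed

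\medskip
The same $r_1$ and $g$ with $H=w=1$ explain the convention $d\ge1$. No residual exceeds $1$ in absolute value, so $\dim_{\mathrm{DBE}}(\Fc,1)=0$. Each window has at most two samples, so $g$ is never excluded when $\beta\ge2$. The regret is then $k/2$, whereas the printed bound with $d=0$ would be $\Oc(1)$.

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}
Let $q=1$ in case (i) and $q=2$ in case (ii). The triangle inequality gives $\|P_h^k-P_h^t\|_1\le L(k-t)$ for $t\le k$, so
\[
\sum_{t\in W_k}\|P_h^k-P_h^t\|_1^q\le L^qw^{q+1}.
\]
In both cases the radius therefore satisfies \eqref{eq:radius} and is $\Oc\bigl(H^2(\iota+L^qw^{q+1})\bigr)$.

The window is $w=K\wedge\lceil w_0\rceil$, where $w_0=(\iota/L^q)^{1/(q+1)}$. From $\iota\ge\log2$ and $L\le2$ we get $w_0\ge1/2$. Hence $w\le2w_0$, and the radius is $\Oc(H^2\iota)$. At $k=K$, the last term of \eqref{eq:main} is then $\Oc\bigl(H^2K\sqrt{d\iota/w}\bigr)$. The claim follows from
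\[
\frac\iota w\le\frac\iota K+\frac\iota{w_0}=\frac\iota K+(L\iota)^{q/(q+1)}
\]
by taking square roots.\qed

\end{document}
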